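# The Price of Strategyproofness in Participatory Budgeting With Overlapping Funding Caps and Short Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Sarmasarkar, and Goel showed that welfare maximization in participatory budgeting, with unit-cost independent projects, is strategyproof when the funding constraints form a hierarchy, and can be manipulated when they do not. We ask how much welfare must be given up to restore strategyproofness, and how this depends on the length of the ballot. We consider $m$ unit-cost independent projects, arbitrary overlapping *maximum* funding constraints, and voters who approve at most $K$ projects each. Rules may randomize and may leave funds unspent. We give a rule that is exactly strategyproof in expectation and has approximation ratio $K\cdot\exp(O(\sqrt{\log m\log\log m}))$. No strategyproof rule beats $\frac12\min(K,\lfloor\sqrt m\rfloor)$ in the worst case, and the best ratio is $\min(K,\sqrt m)$ up to a factor $m^{o(1)}$. Although welfare depends only on the number of approvals each project receives, it is necessary to look beyond these numbers. Strategyproof rules that use nothing else have best worst-case ratio $\Theta(\sqrt m)$, already for $K=2$. Our rule is not computationally efficient, and no rule with its guarantee can be efficient in general unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

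## 1 Introduction

In participatory budgeting (PB), residents vote on which public projects to fund. Besides the overall budget, a city may cap the spending in each district, in each department, or on each site. Goyal, Sarmasarkar, and Goel [9] studied how funding constraints affect the incentives of voters. For unit-cost projects without interactions, they proved that maximizing social welfare is strategyproof if the constrained sets are *1-laminar*, meaning that any two are nested or disjoint. They also showed that it can be manipulated once two sets cross. Caps alone are enough to cause this.

**Example 1.** A vacant lot has three corners. A garden, a playground, and a kiosk are proposed, one for each corner. A fourth project, a garage, needs the whole lot. Each corner can be used by at most one project, and the budget pays for three projects.

Three voters approve only the garage and two approve only the garden, so the garage wins. If one garden supporter also marks the playground and the kiosk, the three small projects win by four approvals to three.

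Example 1 is a failure of one rule. It leaves open whether another rule could be strategyproof and still have good welfare. The manipulation uses spare room on the ballot, and the widely used $K$-Approval format limits that room. This suggests our question: *under arbitrary overlapping caps, how much welfare can a strategyproof rule guarantee if each voter approves at most $K$ projects?*

### 1.1 Overview of Our Proposed Rule

We start from a rule that is manipulable, but only to a bounded degree. It keeps a random sample of the projects, multiplies each approval count by heavy-tailed noise, and selects the valid outcome of largest perturbed weight. We show that the supporters of a project, even acting together, cannot raise its probability by more than a factor $m^{o(1)}$, apart from an additive $1/m$. This holds for every system of caps.

We then credit each project with the highest probability that its supporters could have obtained for it, which removes all incentive to lie. The bound on manipulation shows that, after scaling down by a fixed factor, all these credits can be honoured by a single lottery over valid outcomes.

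### 1.2 Our Results

All results concern independent projects, maximum funding constraints, and strategyproofness in expectation. Costs are one unless stated otherwise.

Our main result (Theorem 1, §3) is a strategyproof rule with ratio $K\cdot\exp(O(\sqrt{\log m\log\log m}))$. It remains strategyproof if voters attach arbitrary private nonnegative values to the projects they approve. A variant has ratio $O(K^3)$, with no dependence on $m$, on profiles where the optimum gives the average voter $\Omega(1)$ approved projects (Corollary 1). Integer costs up to the budget $B$ add a factor $O(\log B)$ to the ratio of Theorem 1 (Corollary 2).

In §4 we show that the linear dependence on $K$ is necessary for $K\le\sqrt m$. We also show that rules which see only approval counts gain nothing from short ballots: their best worst-case ratio is $\Theta(\sqrt m)$ for every $K\ge2$. The price of strategyproofness is thus determined up to a subpolynomial factor (Corollary 3). We do not know whether that factor is needed.

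### 1.3 Related Work

**On Funding Constraints.** Bredereck et al. [4] and Jain et al. [11] study the complexity of maximizing welfare under laminar and overlapping constraints. Mavrov et al. [16] and Masařík et al. [15] study fairness and proportionality under general constraints. Our subject is the welfare that can be attained without inviting manipulation.

**On Strategic Voting.** The positive result of [9] extends that of Goel et al. [8] for Knapsack voting. Barberà et al. [2] characterize deterministic strategyproof rules under constraints, on richer preference domains than ours. Aziz et al. [1] study approximate strategyproofness in approval-based budget division.

Constant-factor mechanisms without money are known for structured problems, such as assignment with private compatibilities [6] and 2-exchange systems [5]. Arbitrary caps have no such structure. Fotakis et al. [7] treat general outcome sets, but verify the reports of some agents. For our setting we know of no earlier guarantee beyond those of elementary rules. A random dictator has ratio $n$, the number of voters. Funding the most approved project has ratio $B$, and a simple bundling rule has ratio $2\sqrt m$ (Observation 2).

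**On Techniques.** Optimizing randomly perturbed weights is familiar from online learning [12]. McSherry and Talwar [17] connected stability with approximate truthfulness. Our project-by-project stability is close in spirit to the marginal differential privacy of Kannan et al. [13]. Nissim et al. [18] obtain exact truthfulness from stability by restricting how agents may react to the outcome, a tool that is unavailable here. Implementing a scaled-down vector of marginals as a lottery follows Lavi and Swamy [14] and Dughmi and Ghosh [6]. Our lower bounds use the averaging method that Immorlica et al. [10] developed for cross-monotonic cost sharing.

## 2 Model

We use the model of [9] with singleton groups and unit costs. We drop the minimum funding constraints and the assumption of laminarity.

### 2.1 Ballots and Utilities

There are $n$ voters and a set $P$ of $m$ projects. Voter $i$ approves a set $A_i\subseteq P$ with $|A_i|\le K$, and may report any set of at most $K$ projects, including the empty set. Her utility from an outcome $Q\subseteq P$ is $|A_i\cap Q|$.

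For a vote profile $V=(A_1,\dots,A_n)$, let $N_p(V)$ be the set of voters who approve $p$, and let $a_p=|N_p(V)|$. For a vector $w$ we write $w(Q)=\sum_{p\in Q}w_p$. The social welfare of $Q$ is $a(Q)$.

### 2.2 Funding Caps and Voting Rules

Each label $l$ has a set of projects $P_l$ and a cap $B_l^{\max}$. The sets $P_l$ may overlap in any way. An outcome $Q$ is *valid* if $|Q|\le B$ and $|Q\cap P_l|\le B_l^{\max}$ for all $l$. We discard projects that are in no valid outcome. Our positive results use only two facts: subsets of valid outcomes are valid, and every single project is valid.

Let $\mathrm{OPT}(V)$ be the largest welfare of a valid outcome. A *rule* maps each profile to a lottery over valid outcomes, and $x_p(V)$ denotes the probability that it funds $p$. The rule has *ratio* $\rho$ if $\sum_p a_px_p(V)\ge \mathrm{OPT}(V)/\rho$ for every $V$.

**Definition 1 (Strategyproofness).** A rule is *strategyproof* if
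$$\sum_{p\in A_i}x_p(V)\ \ge\ \sum_{p\in A_i}x_p(V')$$
whenever $V'$ differs from $V$ only in the vote of $i$. It is *project-wise strategyproof* if, for all such pairs, $x_p(V)\ge x_p(V')$ for every $p\in A_i$.

The second property implies the first. It makes truthful voting optimal whatever nonnegative values the voter attaches to her approved projects.

**Definition 2 (Tally Rule).** A *tally rule* is a rule whose lottery depends only on the counts $(a_p)_{p\in P}$.

### 2.3 Limitations of the Model

As in [9], we assume that a voter's true preferences fit on the ballot. We do not model voters who like more than $K$ projects, or interactions between projects. Our rule discards projects at random, so it may leave much of the budget unspent and cannot enforce minimum funding constraints. Its guarantee is asymptotic, and the constants are too large for direct use in a city election.

We also place no limit on computation. With one label of cap one per edge of a graph, and one voter per vertex, welfare maximization is the maximum independent set problem. This is NP-hard to approximate within $m^{1-\varepsilon}$ for any fixed $\varepsilon>0$ [19], regardless of incentives.

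## 3 A Strategyproof Rule for Arbitrary Caps

For a profile with at least one approval, let $t(V)=a(P)/\mathrm{OPT}(V)$. Every single project is valid, so $t(V)\le m$.

**Theorem 1.** *Consider unit-cost independent projects, arbitrary maximum funding constraints, and ballots with at most $K$ approvals. For every integer $k\ge2$ there is a project-wise strategyproof rule whose expected welfare, on every profile $V$ with at least one approval, is at least*
$$\frac{\mathrm{OPT}(V)}{17\,K\,\big(5k\ln(12m)\big)^{k}\;t(V)^{1/(k-1)}}.$$
*For a suitable $k$, its ratio is $K\cdot\exp(O(\sqrt{\log m\log\log m}))$.*

We first reduce the theorem to finding a rule with bounded manipulability. We then construct such a rule.

### 3.1 From Bounded Manipulation to None

Call $V'$ a *$p$-deviation* of $V$ if the two profiles agree on all voters outside $N_p(V)$. The supporters of $p$ may change their votes in any way, and need not keep approving $p$.

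**Lemma 1.** *Let $C>0$, and suppose that a rule with funding probabilities $\pi_p$ satisfies*
$$\pi_p(V')\le C\,\pi_p(V)+\frac1m \tag{1}$$
*for all $V$, all $p$, and all $p$-deviations $V'$ of $V$. Then there is a project-wise strategyproof rule with $x_p(V)\ge\pi_p(V)/(C+1)$ for all $V$ and $p$.*

*Proof.* Let $\bar\pi_p(V)$ be the maximum of $\pi_p(V')$ over the $p$-deviations $V'$ of $V$. Since $V$ is one of them, $\bar\pi_p(V)\ge\pi_p(V)$.

The new rule first draws a tentative outcome. With probability $C/(C+1)$ it uses the given rule, and otherwise it picks a single project uniformly at random. It then keeps each tentative project $p$ independently with probability
$$\frac{\bar\pi_p(V)}{C\pi_p(V)+1/m},$$
which is at most one by (1). The result is a subset of a valid outcome, so it is valid. Each $p$ is funded with probability exactly $\bar\pi_p(V)/(C+1)$.

Let $V''$ differ from $V$ only in the vote of $i$, and let $p\in A_i$. Then $N_p(V'')\subseteq N_p(V)$, and the two profiles agree outside $N_p(V)$. Hence every $p$-deviation of $V''$ is also a $p$-deviation of $V$, and $\bar\pi_p(V'')\le\bar\pi_p(V)$. ∎

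### 3.2 The Perturbed Rule and Its Welfare

Fix an integer $k\ge2$. A *Pareto variable* $\xi$ has $\Pr[\xi>s]=s^{-k}$ for $s\ge1$. Its mean is $\mu=k/(k-1)\le2$.

**Observation 1.** *Let $\xi$ and $\xi_1,\xi_2,\dots$ be Pareto variables.*

*(a) For every event $E$, we have $\mathbb E[\xi\,\mathbb I(E)]\le\mu\Pr[E]^{1-1/k}$.*

*(b) If finitely many numbers $y_r\ge0$ have sum at most $y$, and $\theta>0$, then $\Pr[\sum_r y_r\xi_r\ge\theta]\le4(y/\theta)^k$.*

*Proof.* The expectation in (a) is at most $\int_0^\infty\min(\Pr[E],s^{-k})\,ds=\mu\Pr[E]^{1-1/k}$. For (b), let $E$ be the event in question. Part (a) gives $\theta\Pr[E]\le y\mu\Pr[E]^{1-1/k}$. Thus $\Pr[E]\le\mu^k(y/\theta)^k$, and $\mu^k\le4$. ∎

For a weight vector $w\ge0$, let $Q(w)$ be a valid outcome of maximum weight that contains only projects of positive weight. Ties will have probability zero.

> **Perturbed Rule** (with sampling rate $q$)
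>
> 1. Put each project into a set $R$ independently with probability $q$.
> 2. Draw independent Pareto variables $(\xi_p)_{p\in P}$.
> 3. Set $w_p=a_p\xi_p$ for $p\in R$, and $w_p=0$ otherwise. Output $Q(w)$.

From now on, $\pi_p(V)$ denotes the probability that this rule funds $p$.

**Lemma 2.** *The expected welfare $W=\sum_p a_p\pi_p(V)$ is at least $q\cdot\mathrm{OPT}(V)/t(V)^{1/(k-1)}$.*

*Proof.* Comparing $Q(w)$ with a fixed optimal outcome gives $\mathbb E[w(Q(w))]\ge q\mu\,\mathrm{OPT}$. For an upper bound, apply Observation 1(a) conditionally on $p\in R$, and then Hölder's inequality:
$$\mathbb E[w(Q(w))]\le q\mu\sum_p a_p\Big(\frac{\pi_p}{q}\Big)^{1-1/k}\le q\mu\,a(P)^{1/k}\Big(\frac Wq\Big)^{1-1/k}.$$
Hence $\mathrm{OPT}\le(t\cdot\mathrm{OPT})^{1/k}(W/q)^{1-1/k}$, which rearranges to the claim. ∎

### 3.3 Stability of the Perturbed Rule

Fix a project $p$. For a vector $b\ge0$ on $P\setminus\{p\}$ and a number $y>0$, define
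$$G_b(y)=\Pr[p\in Q(w)],\qquad\text{where } w_p=y\xi_p\text{ and }w_r=b_r\xi_r\text{ for }r\ne p.$$
The weight that $p$ needs in order to be selected is
$$\theta(w)=\max_{Q\not\ni p}w(Q)-\max_{Q\ni p}w(Q\setminus\{p\}),$$
with both maxima over valid outcomes. Indeed, $p$ is selected if $w_p>\theta(w)$, and only if $w_p\ge\theta(w)$. The threshold $\theta(w)$ is nonnegative and does not depend on $w_p$. Raising another weight by $\delta$ lowers it by at most $\delta$.

It follows that $G_b(y)=\mathbb E[\min(1,(y/\theta(w))^k)]$, where the minimum is one if $\theta(w)=0$. So $G_b$ is nondecreasing, and
$$G_b(\lambda y)\le\lambda^kG_b(y)\qquad\text{for all }\lambda\ge1. \tag{2}$$

Supporters can help $p$ by withdrawing approvals from its rivals, or by adding approvals to its companions as in Example 1. The next lemma shows that, up to constant factors, either effect can be matched by a bounded increase in the count of $p$ itself.

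**Lemma 3.** *Let $0\le b\le b^+$ be vectors on $P\setminus\{p\}$ with $\sum_r(b_r^+-b_r)\le D$, where $D>0$. For every $y>0$:*

*(a) $G_b(y)\le2\,G_{b^+}(y+4D)$;*

*(b) $G_{b^+}(y)\le8\,G_b(y+2kD)$.*

*Proof.* **Part (a).** Let $w$ be the weights that define $G_b(y)$. Using the same noise, put $w_p^+=(y+4D)\xi_p$ and $w_r^+=b_r^+\xi_r$ for $r\neq p$.

Fix a valid outcome $S\ni p$ and a project $r\notin S$. When all other noise is fixed, the indicator of the event $Q(w)=S$ is nonincreasing in $\xi_r$. A nonincreasing function of $\xi_r$ has nonpositive covariance with $\xi_r$, so
$$\mathbb E[\xi_r\,\mathbb I(Q(w)=S)]\le2\Pr[Q(w)=S].$$
On the event $p\in Q(w)$, let $Z=\sum_{r\notin Q(w)}(b_r^+-b_r)\xi_r$. Summing over $r$ and $S$ gives
$$\mathbb E[Z\,\mathbb I(p\in Q(w))]\le2D\,G_b(y).$$
By Markov's inequality, with probability at least $G_b(y)/2$ we have both $p\in Q(w)$ and $Z\le4D$.

Suppose this happens. Let $S=Q(w)$, and let $T$ be any valid outcome without $p$. Almost surely $w(S)>w(T)$. In passing from $w$ to $w^+$, the set $S\setminus T$ gains at least $4D\xi_p\ge4D$, while $T\setminus S$ gains at most $Z\le4D$. Hence $w^+(S)>w^+(T)$ for every such $T$, and $p\in Q(w^+)$. This proves (a).

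**Part (b).** The argument above does not apply here. The companions of $p$ tend to have large noise when $p$ wins, and that noise magnifies any approvals added to them. We therefore use a different coupling, in which the weights that change are independent of the threshold to be reached.

Let $w^+_p=y\xi_p$ and $w_r^+=b_r^+\xi_r$ be the weights that define $G_{b^+}(y)$. Independently of the noise, form a random set $M$. It contains each $r\neq p$ with $b_r^+>0$ independently, with probability $1-(b_r/b_r^+)^k$. Define weights $w$ on $P\setminus\{p\}$ as follows.

- If $r\notin M$, put $w_r=w_r^+$.
- If $r\in M$, let $w_r$ be a fresh, independent draw of $b_r\xi$ conditioned on $b_r\xi<b_r^+$.

The event $b_r\xi\ge b_r^+$ has probability $(b_r/b_r^+)^k$. Conditioned on it, $b_r\xi$ is distributed as $b_r^+\xi$. So the $w_r$ are independent, and each is distributed as $b_r\xi$. They therefore have the law used in $G_b$.

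Since $1-z^k\le k(1-z)$ on $[0,1]$, we have $\mathbb E[b^+(M)]\le kD$. The event $E=\{b^+(M)\le2kD\}$ thus has probability at least $1/2$. It is independent of $w^+$, so
$$G_{b^+}(y)\le2\Pr[E\text{ and }p\in Q(w^+)]. \tag{3}$$

On $P\setminus\{p\}$, the vectors $w$ and $w^+$ differ only on $M$, where $0\le w_r\le w^+_r$. Therefore $p\in Q(w^+)$ implies
$$y\xi_p+\sum_{r\in M}b_r^+\xi_r\ \ge\ \theta(w).$$
Condition on $M$ and $w$. This fixes $\theta(w)$, while $\xi_p$ and $(\xi_r)_{r\in M}$ remain Pareto variables, because they were not used to define $w$. On $E$, the coefficients on the left sum to at most $y+2kD$. By Observation 1(b), the inequality has conditional probability at most
$$4\min\Big(1,\Big(\frac{y+2kD}{\theta(w)}\Big)^k\Big).$$
Taking expectations bounds the probability in (3) by $4G_b(y+2kD)$. ∎

Without sampling, the supporters of $p$ control up to $Ka_p$ approvals of other projects, and (2) would cost a factor of at least $K^k$. Sampling reduces the approvals they control to $O(a_p\log m)$, except with probability $1/m$.

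**Lemma 4.** *The Perturbed Rule satisfies (1) with $C=16(5k\ln(12m))^k$ if $q=1/K$, and with $C=16(1+(2k+4)K)^k$ if $q=1$.*

*Proof.* Let $V'$ be a $p$-deviation of $V$, with counts $a'$. Then $a_p'\le a_p$. We may assume $a_p'\ge1$, since otherwise $\pi_p(V')=0$.

For $r\ne p$, let $b_r$ be the number of voters outside $N_p(V)$ who approve $r$. On $P\setminus\{p\}$, each of the vectors $a-b$ and $a'-b$ has entries in $[0,a_p]$ and sum at most $Ka_p$. For a number $\ell>0$, call $R$ *good* if both vectors have sum at most $\ell a_p$ over $R\setminus\{p\}$.

If $q=1$, take $\ell=K$. Then $R$ is always good.

If $q=1/K$, take $\ell=\ln(12m)$. Let $z$ be either of the two vectors divided by $a_p$, and let $X=z(R\setminus\{p\})$. Since $e^s-1\le(e-1)s$ on $[0,1]$,
$$\mathbb E[e^X]=\prod_r\Big(1+\frac{e^{z_r}-1}K\Big)\le e^{e-1}<6.$$
Thus $\Pr[X>\ell]\le1/(2m)$, and $R$ is good with probability at least $1-1/m$.

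Now fix a good $R$. If $p\notin R$, then $p$ is funded under neither profile. Otherwise put $D=\ell a_p$, and let a subscript $R$ indicate that entries outside $R$ are set to zero. The conditional probability of funding $p$ under $V'$ is
$$
\begin{aligned}
G_{a'_R}(a_p')&\le G_{a'_R}(a_p)\\
&\le8\,G_{b_R}(a_p+2kD)&&\text{by Lemma 3(b)}\\
&\le16\,G_{a_R}(a_p+2kD+4D)&&\text{by Lemma 3(a)}\\
&\le16\,(1+(2k+4)\ell)^k\,G_{a_R}(a_p)&&\text{by (2).}
\end{aligned}
$$
Here $G_{a_R}(a_p)$ is the conditional probability of funding $p$ under $V$. Averaging over $R$, and charging at most $1/m$ to the sets that are not good, gives (1). For $q=1/K$, note that $1+(2k+4)\ell\le5k\ell$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to the Perturbed Rule with $q=1/K$, using the constant $C$ from Lemma 4. Since $C+1\le17(5k\ln(12m))^k$, Lemma 2 gives the stated welfare.

For $m\ge3$, take $k=1+\lceil\sqrt{\ln m/\ln\ln m}\,\rceil$ and use $t(V)\le m$. Both $k\ln(5k\ln(12m))$ and $(\ln m)/(k-1)$ are $O(\sqrt{\log m\log\log m})$. ∎

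### 3.4 Implications of the Result

The dependence on $m$ disappears when the optimum serves a substantial part of the electorate.

**Corollary 1.** *In the setting of Theorem 1, there is a project-wise strategyproof rule with the following property. For every $\delta>0$ and every profile with $\mathrm{OPT}(V)\ge\delta n$, its expected welfare is at least $\delta\cdot\mathrm{OPT}(V)/(1297K^3)$.*

*Proof.* Take $q=1$ and $k=2$ in Lemmas 1, 2, and 4. Then $C+1=16(1+8K)^2+1\le1297K^2$, and $t(V)\le K/\delta$. ∎

Project-wise strategyproofness also allows unequal costs, under the overlap utility of [8, 9].

**Corollary 2.** *Suppose that projects have positive integer costs of at most $B$, that the budget and the caps bound total cost, and that a voter's utility is the total cost of her approved funded projects. For ballots with at most $K$ approvals, there is a project-wise strategyproof rule with ratio $K(1+\log_2B)\exp(O(\sqrt{\log m\log\log m}))$.*

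The proof is in Appendix A.1.

## 4 Limits on Strategyproof Rules

The rule of Theorem 1 loses a factor $K$. It also needs to know which approvals appear on the same ballot, since this determines the $p$-deviations. One instance shows that both features are necessary.

**Theorem 2.** *For all positive integers $m$ and $s\le\sqrt m$, there is an instance with $m$ unit-cost projects, budget $B=s$, maximum funding constraints only, and $2s$ voters, on which:*

*(a) if $K\ge s$, every strategyproof rule has ratio at least $s/2$;*

*(b) if $K\ge2$, every strategyproof tally rule has ratio at least $s/2$.*

*Proof.* Take $s$ disjoint *plans* $S_1,\dots,S_s$ of $s$ projects each. Every pair of projects from different plans is a label with cap one. Any remaining projects receive no approvals in the profiles below.

Choose $p_i\in S_i$ for each $i\le s$, and an index $j\le s$, all uniformly and independently. In the profile $V$, voter $i\le s$ approves only $p_i$, and the other voters approve nothing. A valid outcome contains at most one of the $p_i$, so
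$$\mathbb E[x_{p_j}(V)]\le1/s.$$

We next construct a profile $V^*$ in which each project of $S_j\cup\{p_i:i\ne j\}$ has one approval and no other project has any. It will depend only on $j$ and $(p_i)_{i\ne j}$, and will satisfy
$$x_{p_j}(V^*)\le x_{p_j}(V). \tag{4}$$

**Case (a).** Obtain $V^*$ from $V$ by letting voter $j$ report $S_j$. Then (4) is strategyproofness for voter $j$.

**Case (b).** For a set $T$ of at most $2s$ projects, let $V_T$ be a fixed profile in which each project of $T$ is the only approval of one voter, and all other ballots are empty. If $p\in T$ and $r\notin T$, the supporter of $p$ can report $\{p,r\}$, which produces the counts of $V_{T\cup\{r\}}$. A strategyproof tally rule therefore has $x_p(V_{T\cup\{r\}})\le x_p(V_T)$ whenever $|T|<2s$. Start from $T=\{p_1,\dots,p_s\}$ and add the other projects of $S_j$ one at a time. This gives (4) for $V^*=V_{S_j\cup\{p_i:i\ne j\}}$.

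In both cases, $p_j$ is uniform in $S_j$ given $j$ and $V^*$. Hence
$$\mathbb E\Big[\sum_{p\in S_j}x_p(V^*)\Big]=s\,\mathbb E[x_{p_j}(V^*)]\le1.$$
The projects $p_i$ with $i\ne j$ contribute at most one more unit of welfare. So the rule has expected welfare at most $2$ on some realization of $V^*$, whereas the valid outcome $S_j$ has welfare $s$. ∎

Every ballot in this proof, truthful or not, is itself a valid outcome. The bounds therefore persist if the caps are imposed on the ballots too. For Knapsack ballots, where $K=B$, part (a) shows that funding only the most approved project is within a factor two of the best worst-case guarantee in terms of $B$.

Part (b) is tight up to a constant factor, by an elementary argument given in Appendix A.2.

**Observation 2.** *For unit costs, arbitrary maximum funding constraints, and every $K$, there is a strategyproof tally rule with ratio $2\sqrt m$.*

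Let $\rho(m,K)$ be the best ratio of a strategyproof rule, in the worst case over the number of voters and all systems of caps on $m$ unit-cost projects. Define $\rho_{\mathrm{tally}}(m,K)$ in the same way for tally rules. Theorems 1 and 2 and Observation 2 give the following.

**Corollary 3.** *For all $K\ge1$,*
$$\tfrac12\min(K,\lfloor\sqrt m\rfloor)\ \le\ \rho(m,K)\ \le\ \min(K,\sqrt m)\cdot\exp\big(O(\sqrt{\log m\log\log m})\big).$$
*For all $K\ge2$, we have $\frac12\lfloor\sqrt m\rfloor\le\rho_{\mathrm{tally}}(m,K)\le2\sqrt m$.*

## 5 Conclusions

For unit-cost independent projects under laminar constraints, adding up approvals and maximizing welfare is strategyproof [9]. Under arbitrary overlapping caps, strategyproof rules that only add up approvals lose a factor $\Theta(\sqrt m)$ in the worst case, even with two approvals per ballot. Randomized rules that read the ballots lose $\min(K,\sqrt m)$, up to a subpolynomial factor.

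The main open question is whether $\rho(m,K)=O(K)$. We do not even know whether $\rho(m,2)$ is bounded. It would also be useful to know whether short ballots help deterministic rules, and whether they help under minimum funding constraints or the project interactions of [9]. Lemma 1 does not apply in these settings, because it discards projects at random and controls only their individual probabilities.

## A Appendix

### A.1 Proof of Corollary 2

For $h=0,\dots,\lfloor\log_2B\rfloor$, let $P^h$ be the set of projects with cost in $[2^h,2^{h+1})$. Choose $h$ uniformly at random, and fund nothing if $P^h$ is empty. Otherwise restrict the ballots and the valid outcomes to $P^h$, and run the rule of Theorem 1 with the value of $k$ chosen for $m$ projects. The theorem applies because the restricted family is closed under subsets and contains all singletons. A fixed mixture of project-wise strategyproof rules is project-wise strategyproof.

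Let $\rho$ be the ratio bound of Theorem 1 for $m$ projects, and let $Q^*$ maximize cost-weighted welfare. In class $h$, the expected number of approvals of funded projects is at least $a(Q^*\cap P^h)/\rho$. Costs within the class differ by less than a factor two. So the expected cost-weighted welfare is at least $1/(2\rho)$ times that of $Q^*\cap P^h$. Averaging over $h$ gives ratio at most $2\rho(1+\log_2B)$. ∎

### A.2 Proof of Observation 2

Before looking at the votes, repeatedly remove from $P$ a valid outcome with at least $\sqrt m$ projects, until none is left. This gives disjoint valid outcomes $S_1,\dots,S_g$ with $g\le\sqrt m$. In the remainder $P_0$, every valid outcome has fewer than $\sqrt m$ projects.

With probability $1/2$, fund a uniformly random $S_i$, or nothing if $g=0$. Otherwise fund the most approved project of $P_0$, with ties broken in a fixed order, or nothing if $P_0$ is empty. The first branch ignores the votes. The second is single-winner approval voting, which is strategyproof for dichotomous preferences [3]. Both are tally rules.

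Let $Q^*$ be optimal. The first branch has expected welfare at least $a(Q^*\setminus P_0)/\sqrt m$, and the second has welfare at least $a(Q^*\cap P_0)/\sqrt m$. Their average is at least $\mathrm{OPT}/(2\sqrt m)$. ∎
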